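# Exact Ordinal Rankings from Generalized Spectral Seriation: Sharp Thresholds for Gaussian and Matérn Similarities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized spectral seriation ranks the unlabeled samples of a batch by fixing scores on the labeled samples and minimizing a Laplacian energy. We ask when this ranking is the true one. We assume noiseless positive similarities that depend only on label distance, and correctly ordered, non-constant labeled scores. For Gaussian similarity with bandwidth $\sigma$, every batch with labels in an interval of length $D$ is ranked correctly if and only if $D\le2\sigma$. For Matérn similarity with smoothness $\nu$, inversions are impossible at every bandwidth if and only if $1/2\le\nu\le3/2$. Any continuous similarity profile with this property has a tail between constant multiples of $e^{-\lambda t}$ and $te^{-\lambda t}$ for some $\lambda\ge0$. Decrease with distance is not enough, since under that assumption alone every permutation can be returned. The thresholds follow from an exact characterization by the total positivity of resolvent kernels. Finally, a row normalization of the similarity matrix removes all inversions for every log-concave profile.

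## I. Introduction

Regression targets such as age or clinical scores are ordered, and a useful representation should reflect that order. Contrastive regression does so by making features more similar when their labels are closer [3]. Since labels are expensive, semi-supervised methods must infer the order of most samples.

CLSS [2] infers it by spectral seriation, that is, by sorting the Fiedler vector of the unlabeled similarity matrix. This step has a classical guarantee: if similarity decreases with label distance, the Fiedler vector can be chosen monotone [4]. GCLSS, proposed by Wang, Dai, Bai and Li [1], brings the labeled samples into the matrix. It fixes their scores, minimizes the Laplacian energy over the unlabeled scores, and uses the sorted minimizer as supervision. The analysis in [1] gives a closed form for the minimizer and studies its stability under noise.

A stable ranking need not be correct, however. In this work we ask: *if the features are noiseless and the labeled samples are correctly ordered, for which similarities does generalized seriation return the true order?* The answer depends on the shape of the similarity. With Gaussian similarity, adding two labeled samples can spoil a ranking of three unlabeled samples that ordinary seriation gets right (Section IV-A).

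Our contributions, for noiseless positive similarities and monotone labeled scores, are as follows:

- We prove that a kernel never produces an inversion if and only if all its subcritical resolvents are totally positive of order two (Theorem III.1).
- We show that Gaussian similarity never produces an inversion if and only if the label range is at most twice the bandwidth (Theorem III.4).
- We bound the tail of every continuous profile that is free of inversions at all bandwidths. In the Matérn family, these profiles are exactly those with $1/2\le\nu\le3/2$ (Theorems III.6 and III.7).
- We give a normalized rule that is free of inversions for all log-concave profiles (Proposition III.8).

These results extend earlier work in two directions. (1) The closed form in [1, Cor. III.2] is the correct energy minimizer, but the hypothesis of that corollary does not imply order recovery (Proposition IV.1). We supply conditions that do. (2) Pinelis [12] determined the kernels for which supervised kernel smoothing preserves order. We treat the semi-supervised problem, where his condition remains necessary but is no longer sufficient.

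## II. Related works

### A. Spectral seriation

Atkins, Boman and Hendrickson [4] proved the monotonicity of the Fiedler vector by writing the Laplacian in terms of consecutive differences. We borrow this change of variables. Fogel et al. [5] added side information to seriation through convex relaxations. Recent work studies active sampling [6] and generalized Laplacians for manifold data [7]. These works concern estimators other than the one in [1].

### B. Semi-supervised learning on graphs

*1) Harmonic extension:* The GCLSS minimizer is the harmonic extension of Zhu, Ghahramani and Lafferty [8]. Its degeneration when labels are scarce is analyzed in [9], [10], and the limit in our Lemma III.2 is a simple case of that regime. Kernels deformed by unlabeled data appear in [11], with a different deformation from ours.

*2) Order preservation:* The closest result is [12, Thm. 1]. It states that the Nadaraya–Watson smoother maps all monotone data to monotone functions if and only if its kernel is log-concave. Sufficiency goes back to Mukerjee [13]. A batch with a single unlabeled sample reduces to that smoother. The difficulty here is the interaction among unlabeled samples.

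### C. Total positivity

Total positivity of Green's functions and hitting probabilities is classical for one-dimensional and planar systems [14]–[16]. The Matérn kernels with $\nu=1/2$ and $\nu=3/2$ are Green's functions of differential operators of orders two and four. These two end cases are close to the oscillation theory of [14], [17], and we claim no novelty for the total positivity behind them. That theory does not cover the Gaussian kernel or the intermediate Matérn kernels, whose inverses are nonlocal. To our knowledge, the thresholds and the tail bound below are new.

## III. Methodology

We first fix notation and reduce the ranking problem to total positivity. We then treat Gaussian similarity and the profiles that work at every bandwidth, and end with the normalized rule. Complete proofs are in the appendix.

### A. Preliminary knowledge

Let $X\subseteq\mathbb R$ and let $K:X\times X\to(0,\infty)$ be symmetric. A *batch* has $m\ge1$ labeled samples with labels $y_1,\dots,y_m\in X$, and $n$ unlabeled samples with hidden labels $y_1',\dots,y_n'\in X$. Labels may repeat. The similarity matrix consists of the values of $K$ on pairs of labels, and its Laplacian is

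$$\mathbf L^m=\begin{pmatrix}\mathbf L&\mathbf L_m^\top\\ \mathbf L_m&\mathbf L'\end{pmatrix}.$$

Given labeled scores $r\in\mathbb R^m$, generalized seriation sorts $r'=-(\mathbf L')^{-1}\mathbf L_mr$. This vector is the unique solution of

$$\sum_aK(y_i',y_a)(r_a-r_i')+\sum_jK(y_i',y_j')(r_j'-r_i')=0,\qquad i=1,\dots,n.\tag{1}$$

We assume that $r_a$ is a nondecreasing function of $y_a$, for example $r_a=y_a$. When $m=2$, all non-constant $r$ give the same ranking up to reversal. Our counterexamples with two labeled samples therefore also apply when $r$ is a Fiedler vector, as in [1].

An *inversion* is a pair with $y_i'<y_j'$ and $r_i'>r_j'$. We call $K$ **order-preserving** on $X$ if no batch and no such scores produce an inversion. We call it **exact** if, in addition, $y_i'<y_j'$ implies $r_i'<r_j'$ whenever $r$ is non-constant.

A *profile* is a continuous even function $k:\mathbb R\to(0,\infty)$, and it defines $K(x,y)=k(x-y)$. Its *critical range* is

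$$D^*(k)=\sup\{D\ge0: K\text{ is order-preserving on }[0,D]\}.$$

Replacing $k(t)$ by $k(t/\sigma)$ multiplies $D^*$ by $\sigma$. Thus $D^*=\infty$ means that every bandwidth works. The Gaussian and Matérn profiles are positive definite with $k(0)=1$, so their matrices are cosine similarity matrices of unit feature vectors. They also decrease strictly with distance, so these matrices are *well-ordered* in the sense of [1].

Write $K[x,x';y,y']=K(x,y)K(x',y')-K(x,y')K(x',y)$. The kernel is *totally positive of order two* (TP₂) if this minor is nonnegative whenever $x<x'$ and $y<y'$. It is *strictly* TP₂ if all these minors are positive. A profile is (strictly) TP₂ on $\mathbb R$ if and only if it is (strictly) log-concave.

### B. Ordinal rankings from resolvent kernels

A *load* is a finite list $Z=(z_1,\dots,z_n)$ of points of $X$, with weights $V=\operatorname{diag}(v_1,\dots,v_n)\ge0$. Put $C=(K(z_i,z_j))_{i,j}$. The load is *subcritical* if the spectral radius satisfies $\rho(VC)<1$. In that case define the *resolvent*

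$$K_V(x,y)=K(x,y)+K(x,Z)(I-VC)^{-1}V\,K(Z,y).\tag{2}$$

The Neumann series shows that $K_V$ is positive and symmetric, and depends only on the total weight at each point.

**Theorem III.1.** *$K$ is order-preserving on $X$ if and only if $K_V$ is TP₂ for every subcritical load. If $K$ is order-preserving and strictly TP₂, then it is exact.*

The proof shows that generalized seriation is kernel smoothing with a resolvent determined by the batch. Conversely, every subcritical load is a limit of loads of batches.

### C. The critical range of Gaussian similarity

We first present two lemmas. Lemma III.2 finds inversions by placing one large unlabeled cluster. Lemma III.3 excludes inversions for all batches at once.

**Lemma III.2.** *For $z\in X$, let $F_z(x,y)=K(x,y)/(K(x,z)K(z,y))$. Suppose that $x<x'$, $y<y'$ and*

$$F_z(x',y')-F_z(x',y)-F_z(x,y')+F_z(x,y)<0.\tag{3}$$

*Label two samples at $y,y'$ with scores $0,1$. Place one unlabeled sample at each of $x,x'$, and $N$ more at $z$. For all large $N$, this batch has an inversion.*

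**Lemma III.3.** *Let $k$ be a $C^2$ profile, put $f=-k'/k$, and assume $f'>0$ on $[-D,D]$. With $\ell=y-x$, define*

$$R_{x,y}(z,w)=1-\frac{k(y-z)\,k(w-x)}{k(w-z)\,k(\ell)}\left(1-\frac{[f(\ell)-f(w-x)]\,[f(\ell)-f(y-z)]}{f'(\ell)}\right).$$

*Suppose that for every $0\le x\le y\le D$ there is a real function $\theta$ such that*

$$|R_{x,y}(z,w)|\le e^{\theta(z)-\theta(w)}\qquad\text{for all }z,w\in[0,D].$$

*Then $K$ is exact on $[0,D]$.*

For the Gaussian profile, the two lemmas meet at the same range.

**Theorem III.4.** *Let $k(t)=e^{-t^2/(2\sigma^2)}$. If $D\le2\sigma$, then $K$ is exact on $[0,D]$. If $D>2\sigma$, some batch in $[0,D]$ with two labeled samples and pairwise distinct labels has an inversion. In particular, $D^*=2\sigma$.*

The failure is not caused by small batches or by extrapolation. Use the true labels as scores and replicate every sample $M$ times, which leaves $r'$ unchanged. Adding one labeled sample at each of $0$ and $D$ then changes $r'$ by $O(1/M)$. So for $D>2\sigma$, a fixed positive fraction of pairs can be inverted in arbitrarily large batches whose unlabeled samples all lie within the labeled range.

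### D. Similarities that work at every bandwidth

The next lemma gives a sufficient condition in terms of the inverse kernel.

**Lemma III.5.** *Let $K$ be a symmetric positive definite $N\times N$ matrix with positive entries. If $(K^{-1})_{ij}\ge0$ whenever $|i-j|\ge2$, then $K$ is order-preserving on $\{1,\dots,N\}$.*

In the other direction, working at every bandwidth severely restricts the tail.

**Theorem III.6.** *If a profile has $D^*(k)=\infty$, then there is $\lambda\in[0,\infty)$ such that, for $t>0$,*

$$e^{\lambda t}k(t)\ \text{ is nondecreasing},\qquad e^{\lambda t}k(t)/t\ \text{ is nonincreasing}.$$

*Hence $ce^{-\lambda t}\le k(t)\le c\,te^{-\lambda t}$ for $t\ge1$, where $c=e^\lambda k(1)$.*

The Matérn profile is $k_\nu(t)=\frac{2^{1-\nu}}{\Gamma(\nu)}|t|^\nu\mathcal K_\nu(|t|)$, where $\mathcal K_\nu$ is the modified Bessel function of the second kind. Its tail is asymptotic to a multiple of $t^{\nu-1/2}e^{-t}$. The following theorem shows that every power of $t$ allowed by Theorem III.6 occurs.

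**Theorem III.7.** *Let $k=k_\nu$.*

1. *If $0<\nu<1/2$, then $D^*=0$.*
2. *If $1/2\le\nu\le3/2$, then $D^*=\infty$. If moreover $\nu>1/2$, then $K$ is exact on $\mathbb R$.*
3. *If $\nu>3/2$, then $0<D^*<\infty$.*

Exactness does fail at $\nu=1/2$, where $k(t)=e^{-|t|}$. If all unlabeled samples lie below all labeled ones, then (1) has a constant solution.

### E. Row-normalized seriation

Fix $\mu>0$. Before solving (1), rescale each row of the unlabeled-to-labeled similarity block so that it sums to $\mu$. The solution becomes

$$r^\natural=\mu(\mathbf L_u+\mu I)^{-1}\bar r,\qquad \bar r_i=\frac{\sum_aK(y_i',y_a)r_a}{\sum_aK(y_i',y_a)},\tag{4}$$

where $\mathbf L_u$ is the Laplacian of the unlabeled samples alone.

**Proposition III.8.** *For every log-concave profile, the rule (4) is order-preserving on $\mathbb R$. It is exact if the profile is strictly log-concave.*

This combines the arguments of [4] and [12], and it covers Gaussian similarity at every bandwidth.

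## IV. Worked results

### A. Validation on five equally spaced samples

*Settings:* Take $k(t)=2^{-t^2}$, so that $\sigma\approx0.85$. The unlabeled samples are at $0,1,2$. The labeled samples are at $3,4$, with scores $0,1$. System (1) becomes

$$\begin{pmatrix}36993&-32768&-4096\\-256&545&-256\\-1&-8&18\end{pmatrix}r'=\begin{pmatrix}1\\1\\1\end{pmatrix}.$$

*Result analysis:* The solution is $r'\approx(0.09605,\ 0.09549,\ 0.10333)$, which is monotone in neither direction. The Fiedler vector of the unlabeled samples alone is $(-1,0,1)$. So ordinary seriation is correct on this batch, and generalized seriation is not.

### B. Validation on arbitrary rankings

Without the conditions of Section III, the error need not be confined to one pair.

**Proposition IV.1.** *Let $\pi$ be any permutation of $\{1,\dots,n\}$.*

1. *There is a batch with two labeled samples, hidden labels $y_1'<\dots<y_n'$, and a positive, well-ordered cosine similarity matrix, in which $r_i'$ has rank $\pi(i)$.*
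2. *There are a Gaussian profile and a larger batch, with the true labels as scores, in which $n$ unlabeled samples with labels $1,\dots,n$ have relative ranks $\pi(1),\dots,\pi(n)$.*

## V. Discussion and conclusion

We have determined when generalized seriation preserves order for Gaussian similarity, and when it does so at all bandwidths for Matérn similarity. Both answers are much more restrictive than the log-concavity that suffices for supervised smoothing. Normalizing the connections to the labeled samples makes log-concavity sufficient again.

These are worst-case statements about noiseless similarities. We trained no networks, and the results do not contradict the empirical gains reported in [1]. The value of $D^*(k_\nu)$ for $\nu>3/2$ remains open, as does an explicit description of all profiles with $D^*=\infty$.

## Appendix

We use two standard facts. If $|A|\le B$ entrywise, then $\rho(A)\le\rho(B)$. If $A$ is real and $\rho(A)<1$, then $\det(I-A)>0$.

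### A. Proof of Theorem III.1

*Representation.* Given a batch, put

$$d(x)=\sum_aK(x,y_a)+\sum_jK(x,y_j'),\qquad u(x)=\sum_aK(x,y_a)r_a+\sum_jK(x,y_j')r_j'.$$

Equation (1) says that $r_i'=u(y_i')/d(y_i')$. Define the load of the batch by $z_j=y_j'$ and $v_j=1/d(y_j')$. It is subcritical because every row sum of $VC$ is less than $1$.

Solving (1) gives $r'=(I-VC)^{-1}V\sum_aK(Z,y_a)r_a$, so $u(x)=\sum_aK_V(x,y_a)r_a$. The choice $r\equiv1$ has solution $r'\equiv1$, and gives $d(x)=\sum_aK_V(x,y_a)$. Therefore

$$r_i'=\frac{\sum_aK_V(y_i',y_a)\,r_a}{\sum_aK_V(y_i',y_a)}.\tag{5}$$

Cross-multiplying, as in [12], we obtain

$$d(y_i')\,d(y_j')\,(r_j'-r_i')=\sum_{a,b:\ y_a<y_b}(r_b-r_a)\,K_V[y_i',y_j';y_a,y_b].\tag{6}$$

*Sufficiency.* If every $K_V$ is TP₂, then (6) is nonnegative for $y_i'<y_j'$.

*Necessity.* Suppose $K_V[x,x';y,y']<0$ for a subcritical load, with $x<x'$ and $y<y'$. By merging points and adding zero weights, we may assume that the $z_j$ are distinct and include $x$ and $x'$. Put $d_0=K_V(\cdot,y)+K_V(\cdot,y')$ and $\mu_j=v_jd_0(z_j)$. The Neumann series gives

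$$K_V(\cdot,y)=K(\cdot,y)+\sum_jK(\cdot,z_j)\,v_j\,K_V(z_j,y),$$

and likewise for $y'$. Hence

$$d_0=K(\cdot,y)+K(\cdot,y')+\sum_j\mu_jK(\cdot,z_j).$$

Take $N$ labeled samples at each of $y,y'$, with scores $0,1$. Take $\lfloor N\mu_j\rfloor+1$ unlabeled samples at each $z_j$. Then $d/N\to d_0$ as $N\to\infty$, so the total weight of the batch load at $z_j$ tends to $\mu_j/d_0(z_j)=v_j$. By continuity of (2), the corresponding minor is negative for large $N$, and (6) gives an inversion.

*Exactness.* Fix $x<x'$ and $y<y'$, and write $\mathbf x=(x,x')$, $\mathbf y=(y,y')$. By the Schur complement formula,

$$\Delta(V):=\det\begin{pmatrix}K(\mathbf x,\mathbf y)&K(\mathbf x,Z)\\-VK(Z,\mathbf y)&I-VC\end{pmatrix}=\det(I-VC)\,K_V[x,x';y,y'].$$

If $K$ is order-preserving, then $\Delta\ge0$ on subcritical loads. Each $v_i$ occurs in only one row, so $\Delta$ is affine in each $v_i$.

Choose $\eta\in(\rho(VC),1)$. Independently for each $i$, let $\tilde v_i=v_i/\eta$ with probability $\eta$, and $\tilde v_i=0$ otherwise. Every outcome $\tilde V$ is subcritical, so

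$$\Delta(V)=\mathbb E\,\Delta(\tilde V)\ge(1-\eta)^n\Delta(0).$$

If $K$ is strictly TP₂, then $\Delta(0)>0$. Thus $K_V$ is strictly TP₂, and (6) gives exactness. ∎

### B. Proof of Lemma III.2

By (5), all outputs lie in $[0,1]$, and the $N$ samples at $z$ share one value $h$. Denote the other two outputs by $h_x$ and $h_{x'}$. Equation (1) at $x$ reads

$$NK(x,z)(h_x-h)=K(x,y')(1-h_x)-K(x,y)h_x+K(x,x')(h_{x'}-h_x).\tag{7}$$

Hence $h_x-h=O(1/N)$, and similarly $h_{x'}-h=O(1/N)$. Equation (1) at $z$ now gives

$$h\to\frac{K(z,y')}{K(z,y)+K(z,y')}.$$

Substituting in (7),

$$N(h_x-h)\to c\,[F_z(x,y')-F_z(x,y)],\qquad c=\frac{K(z,y)K(z,y')}{K(z,y)+K(z,y')}>0.$$

The same holds with $x'$ in place of $x$. So $N(h_{x'}-h_x)$ tends to $c$ times the left side of (3), which is negative. ∎

### C. Proof of Lemma III.3

Fix a subcritical load and points $x\le y$. Put $a=f(\ell)$ and $c=f'(\ell)$, and let

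$$J_V=\begin{pmatrix}K_V&\partial_yK_V\\\partial_xK_V&\partial_x\partial_yK_V\end{pmatrix}(x,y),\qquad J=J_0=k(\ell)\begin{pmatrix}1&-a\\a&c-a^2\end{pmatrix}.$$

Then $\det J_V=K_V^2\,\partial_x\partial_y\log K_V$ and $\det J=k(\ell)^2c>0$.

By (2), $J_V=J+U(I-VC)^{-1}VW$. Here the $j$-th column of $U$ is $k(z_j-x)\,(1,f(z_j-x))^\top$, and the $i$-th row of $W$ is $k(y-z_i)\,(1,-f(y-z_i))$. Evaluating the determinant of $\begin{pmatrix}J&U\\-VW&I-VC\end{pmatrix}$ by its two Schur complements gives

$$\det(I-VC)\det J_V=\det J\,\det(I-VE),\qquad E=C-WJ^{-1}U.\tag{8}$$

For all real $\alpha,\beta$,

$$(1,-\beta)\,J^{-1}\,(1,\alpha)^\top=\frac{c-(a-\alpha)(a-\beta)}{k(\ell)\,c}.$$

It follows that $E_{ij}=C_{ij}R_{x,y}(z_i,z_j)$.

With $\Theta=\operatorname{diag}(e^{\theta(z_i)})$, the hypothesis gives $|VE|\le\Theta\,VC\,\Theta^{-1}$ entrywise. Hence $\rho(VE)\le\rho(VC)<1$, and (8) yields $\partial_x\partial_y\log K_V(x,y)>0$. By symmetry this also holds for $x>y$. Integrating over rectangles shows that every $K_V$, including $K$, is strictly TP₂. Theorem III.1 completes the proof. ∎

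### D. Proof of Theorem III.4

By scaling, take $\sigma=1$.

*The case $D>2$.* Here $F_z(x,y)=e^{(x-z)(y-z)}$, so

$$\partial_x\partial_yF_z=[1+(x-z)(y-z)]\,F_z.$$

This is negative at $(x,z,y)=(0,D/2,D)$. Thus (3) holds on a small rectangle in $[0,D]^2$, and Lemma III.2 gives an inversion. The inversion is strict, so it survives a small perturbation that makes all labels distinct.

*The case $D\le2$.* It suffices to take $D=2$. Since $f(t)=t$,

$$R_{x,y}(z,w)=\Phi(v),\qquad v=(z-x)(y-w),\qquad \Phi(v)=1-(1-v)e^v=\int_0^vse^s\,ds.$$

The function $\Phi$ is nonnegative, and it increases on $[0,\infty)$. For $v\le0$ we have $\Phi(v)=\int_0^{|v|}se^{-s}ds\le\min\{1,\Phi(|v|)\}$.

*Step 1.* We show that

$$\Phi(\tau^2)\le\exp\big(2e(\tau-1)\big),\qquad0\le\tau\le2.\tag{9}$$

The derivative of $\Phi(\tau^2)\exp(-2e\tau)$ has the sign of $\Psi(\tau)=\tau^3e^{\tau^2}-e\,\Phi(\tau^2)$, and

$$\Psi'(\tau)=\tau^2e^{\tau^2}(2\tau^2-2e\tau+3).$$

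At $\tau=0,1,2$, the quadratic takes the values $3>0$, $5-2e<0$ and $11-4e>0$. So $\Psi$ rises, falls and rises again, with one turning point in $(0,1)$ and one in $(1,2)$. Moreover,

$$\Psi(0)=\Psi(1)=0,\qquad\Psi(2)=(8-3e)e^4-e<0.$$

Hence $\Psi>0$ on $(0,1)$ and $\Psi<0$ on $(1,2]$. The function $\Phi(\tau^2)\exp(-2e\tau)$ is therefore largest at $\tau=1$. Since $\Phi(1)=1$, this proves (9).

*Step 2.* Fix $0\le x\le y\le2$. Let $\hat z$ denote the point of $[x,y]$ nearest to $z$, and put $\delta=\hat z-\hat w\in[-2,2]$. We claim that $\Phi(v)\le\exp(e\delta)$ for all $z,w\in[0,2]$.

If $z,w$ are both below $x$, or both above $y$, then $\delta=0$ and $v\le0$, so the claim holds.

Otherwise, the interval $[x,y]$, the segment from $z$ to $\hat z$, and the segment from $w$ to $\hat w$ have disjoint interiors in $[0,2]$. Therefore

$$|z-x|+|y-w|=\delta+(y-x)+|z-\hat z|+|w-\hat w|\le\delta+2.$$

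The arithmetic–geometric mean inequality gives $|v|\le(1+\delta/2)^2$. By (9),

$$\Phi(v)\le\Phi\big((1+\delta/2)^2\big)\le\exp(e\delta).$$

Lemma III.3 now applies with $\theta(z)=e\cdot\hat z$. ∎

### E. Proof of Lemma III.5

Identify a load with a diagonal $N\times N$ matrix $V$. If it is subcritical, then $K_V=(K^{-1}-V)^{-1}$ has positive entries. It is positive definite because $\rho(K^{1/2}VK^{1/2})<1$. Its inverse has the same off-diagonal entries as $K^{-1}$. So $K_V$ satisfies the same hypotheses as $K$, and by Theorem III.1 it suffices to prove that these hypotheses imply TP₂.

Fix columns $a<b$, and put $d=K\mathbf e_a$ and $g_i=K_{ib}/K_{ia}$. We must show that $g$ is nondecreasing. Define

$$B=K^{-1}-\mathbf e_a\mathbf e_a^\top/K_{aa},\qquad M=\operatorname{diag}(d)\,B\operatorname{diag}(d).$$

The Cauchy–Schwarz inequality gives $\xi_a^2=(\xi^\top K^{-1}d)^2\le K_{aa}\,\xi^\top K^{-1}\xi$, with equality only for multiples of $d$. Hence $M$ is positive semidefinite, and its null space consists of the constant vectors. Also,

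$$M_{ij}\ge0\ \text{ for }|i-j|\ge2,\qquad Mg=K_{ab}(\mathbf e_b-\mathbf e_a).$$

Let $H$ be the $N\times(N-1)$ matrix with $H_{is}=1$ for $i>s$ and $H_{is}=0$ otherwise. Then $g=g_1\mathbf1+H\xi$, where $\xi_s=g_{s+1}-g_s$. The matrix $T=H^\top MH$ is positive definite. Since the columns of $M$ sum to zero, for $s<t$ we have

$$T_{st}=\sum_{i>s,\ j>t}M_{ij}=-\sum_{i\le s,\ j>t}M_{ij}\le0,$$

because $j-i\ge2$ throughout the last sum. Moreover, $T\xi=K_{ab}H^\top(\mathbf e_b-\mathbf e_a)\ge0$.

Split $\xi=\xi_+-\xi_-$ into its positive and negative parts, which have disjoint supports. Then

$$0\le\xi_-^\top T\xi\le-\xi_-^\top T\xi_-,$$

so $\xi_-=0$. ∎

### F. Proof of Theorem III.6

By translation invariance, $K$ is order-preserving on $\mathbb R$. Theorem III.1 with zero load shows that $\log k$ is concave. Being even, it is nonincreasing on $[0,\infty)$. Let $-\lambda\in[-\infty,0]$ be its limiting slope, so that $k(s+t)/k(t)\to e^{-\lambda s}$ as $t\to\infty$, for each $s>0$.

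Put $F(s,t)=F_0(-s,t)=k(s+t)/(k(s)k(t))$. Since (3) never holds, for $0<s<s'$ and $0\le t<t'$ we have

$$F(s',t)-F(s,t)\ge F(s',t')-F(s,t').$$

Letting $t'\to\infty$ gives

$$F(s',t)-F(s,t)\ge\frac{e^{-\lambda s'}}{k(s')}-\frac{e^{-\lambda s}}{k(s)}.\tag{10}$$

If $\lambda=\infty$, then (10) gives $F(s',t)\ge F(s,t)>0$. But for $t>0$ we would have $F(s',t)\to0$ as $s'\to\infty$. Hence $\lambda$ is finite.

The function $g(t)=e^{\lambda t}k(t)$ is log-concave on $[0,\infty)$, and its logarithm has limiting slope $0$. So $g$ is nondecreasing. If $g$ is constant, we are done. Otherwise put $q_s(t)=g(s+t)/g(t)$. Then (10) becomes

$$\frac{q_{s'}(t)-1}{g(s')}\ge\frac{q_s(t)-1}{g(s)}.$$

Log-concavity gives $q_{s'}(t)\le q_s(t)^{s'/s}$. It also gives $q_s(0)>1$, since $g$ is nondecreasing and non-constant. The continuous function $q_s$ tends to $1$, so it takes values $q>1$ arbitrarily close to $1$. For each such value,

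$$\frac{g(s')}{g(s)}\le\frac{q^{s'/s}-1}{q-1}.$$

Letting $q\downarrow1$ gives $g(s')/s'\le g(s)/s$. ∎

### G. Proof of Theorem III.7

Put $p=\nu-1/2$. The standard integrals for $\mathcal K_\nu$ [18, §10.32] give, for $t>0$ and positive constants $c_\nu,c_\nu'$,

$$k_\nu(t)=c_\nu\int_{\mathbb R}\frac{\cos(t\xi)}{(1+\xi^2)^{p+1}}\,d\xi=c_\nu'\,e^{-t}\int_0^\infty e^{-u}u^p(2t+u)^p\,du.\tag{11}$$

The first formula holds for all real $t$. The second shows that $k_\nu$ is analytic on $(0,\infty)$, and that $e^tk_\nu(t)/t^p$ has a positive finite limit.

*Part 1.* For $p<0$, the function $t\mapsto(2t+u)^p$ is strictly log-convex. By (11) and the Cauchy–Schwarz inequality,

$$K[0,t;2t,3t]=k_\nu(2t)^2-k_\nu(t)k_\nu(3t)<0\qquad\text{for all }t>0.$$

So $K$ is not TP₂ on any nontrivial interval, and Theorem III.1 gives $D^*=0$.

*Part 2.* Let $s=p+1\in[1,2]$. Fix $\varepsilon>0$ and put $\beta=(1+\varepsilon^2/2)^{-1}$. Let $P_N$ be the matrix on $\{-N,\dots,N\}$ with entries $1/2$ for $|i-j|=1$ and $0$ elsewhere. The matrix $K^{N,\varepsilon}=(I-\beta P_N)^{-s}$ is positive definite, and

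$$K^{N,\varepsilon}=\sum_{l\ge0}\binom{s+l-1}{l}\beta^lP_N^l,\qquad (K^{N,\varepsilon})^{-1}=\sum_{l\ge0}(-1)^l\binom sl\beta^lP_N^l.$$

The first series has positive entries. In the second, only terms with $l\ge2$ contribute when $|i-j|\ge2$. Their coefficients are nonnegative because $1\le s\le2$. By Lemma III.5, $K^{N,\varepsilon}$ is order-preserving.

As $N\to\infty$, the entry $(P_N^l)_{ij}$ increases to $\frac1{2\pi}\int_{-\pi}^\pi\cos((i-j)\omega)\cos^l\omega\,d\omega$. Hence

$$K^{N,\varepsilon}_{ij}\to\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\cos((i-j)\omega)}{(1-\beta\cos\omega)^s}\,d\omega=c_\varepsilon\int_{-\pi/\varepsilon}^{\pi/\varepsilon}\frac{\cos(\varepsilon(i-j)\xi)}{(1+4\varepsilon^{-2}\sin^2(\varepsilon\xi/2))^s}\,d\xi,$$

where $c_\varepsilon>0$ does not depend on $i,j$. The last integrand is bounded in absolute value by $(1+4\xi^2/\pi^2)^{-s}$. Take $i=\lfloor x/\varepsilon\rfloor$ and $j=\lfloor y/\varepsilon\rfloor$. By dominated convergence, the last integral tends to $k_\nu(x-y)/c_\nu$ as $\varepsilon\to0$.

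Now fix a batch. For small $\varepsilon$, rounding preserves the strict order of its labels. The solution of (1) is continuous in the similarities and is unchanged by a common positive factor. Letting $N\to\infty$ and then $\varepsilon\to0$ shows that the batch has no inversion for $k_\nu$.

In particular, $\log k_\nu$ is concave. Suppose $p>0$. If $\log k_\nu$ were affine on some interval, then by evenness and analyticity it would be affine on $(0,\infty)$. This contradicts the tail $t^pe^{-t}$. So $K$ is strictly TP₂, and it is exact by Theorem III.1.

*Part 3.* For $p>1$, the tail $t^pe^{-t}$ violates Theorem III.6, so $D^*<\infty$. The first formula in (11) shows that $k_\nu$ is $C^2$ with $k_\nu''(0)<0$. Thus $f'>0$ near $0$, and $R_{x,y}(z,w)\to0$ uniformly on $[0,D]^4$ as $D\to0$. Lemma III.3 with $\theta=0$ gives $D^*>0$. ∎

### H. Proof of Proposition III.8

Sort the unlabeled samples by label, and let $S$ be their similarity matrix. The identity (6) with $K$ in place of $K_V$ shows that $\bar r$ is nondecreasing. It increases strictly between distinct labels if $k$ is strictly log-concave and $r$ is non-constant.

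Put $c=2nk(0)$ and $Q=cI-\mathbf L_u$. This matrix is nonnegative, with row sums $c$. For the indicator vector $\chi$ of $\{j>s\}$,

$$(Q\chi)_i=\sum_{j>s}S_{ij}\quad(i\le s),\qquad(Q\chi)_i=c-\sum_{j\le s}S_{ij}\quad(i>s).$$

Both expressions are nondecreasing in $i$, because $k$ is nonincreasing on $[0,\infty)$. The first is at most $c/2$ and the second is at least $c/2$. Every nondecreasing vector is a constant plus a nonnegative combination of such indicators, so $Q$ preserves monotonicity. Both claims now follow from

$$r^\natural=\frac{\mu}{c+\mu}\sum_{l\ge0}\Big(\frac Q{c+\mu}\Big)^l\bar r,$$

with the term $l=0$ supplying strictness. ∎

### I. Proof of Proposition IV.1

*Part 1.* Put labeled samples at $0,1$ with scores $-1,1$, and let $y_i'=2i$. Choose a positive, strictly increasing sequence $\kappa$ with $\kappa(2i)-\kappa(2i-1)=\pi(i)$ for $i\le n$. Give two samples at distance $t\ge1$ the similarity $1-\varepsilon\kappa(t)$, and set the diagonal to $n+2$.

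For small $\varepsilon>0$, this matrix is positive, well-ordered and diagonally dominant. After division by $n+2$, which does not affect $r'$, it is a Gram matrix of unit vectors. Before the division, $-\mathbf L_mr=\varepsilon\pi$ and $\mathbf L'=(n+2)I-\mathbf1\mathbf1^\top+O(\varepsilon)$. Hence

$$r_i'=\frac{\varepsilon}{n+2}\Big(\pi(i)+\frac{n(n+1)}4\Big)+O(\varepsilon^2),$$

which has ranking $\pi$ for small $\varepsilon$.

*Part 2.* For an integer $b\ge2$, let $k(t)=b^{-t^2}$, and place $b^{2nj}$ samples at each site $j=1,\dots,n^2+n$. Label exactly the samples at the sites $i+n\pi(i)$, $i=1,\dots,n$. Let $h_j\in[1,n^2+n]$ be the score or output at site $j$.

At an unlabeled site $i\le n^2$, equation (1) makes $h_i$ an average of the $h_j$. The weights are proportional to $b^{2nj-(j-i)^2}$, and hence to $b^{-(j-i-n)^2}$. Thus $h_i-h_{i+n}\to0$ as $b\to\infty$. Each residue class modulo $n$ contains exactly one labeled site, so $h_i\to i+n\pi(i)$ for $i\le n$. These limits are distinct and ordered as $\pi$. ∎
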